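\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LGR}{\mathcal{L}_{\mathrm{GR}}}
\newcommand{\avg}{\bar\theta^{(1:T)}}

\title{A Short Convergence Proof for\\ Group Robust Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning a language model for its worst-served group of users means minimizing
the largest of several expected losses. The Group Robust Preference
Optimization (GRPO) algorithm of Ramesh et al.\ does this by alternating a
multiplicative update of group weights with a weighted gradient step. Its
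$\mathcal{O}(T^{-1/2})$ guarantee for convex losses was derived from the theory
of stochastic saddle-point mirror descent. We give a direct proof that uses
Jensen's inequality, the expansion of a square, and one variance computation.
The key point is that the gradient step uses the weights that have just been
updated, so the current loss cancels when the two updates are added. The proof
keeps the original assumptions, covers the algorithm exactly as stated, and
slightly improves the original explicit bound.
\end{abstract}

\section{Introduction}

Preference data for large language models are collected from groups of people
who differ in number and in opinion. Methods such as Direct Preference
Optimization (DPO) \cite{dpo} minimize an average loss, which can be small
while one group is served badly. Ramesh et al.\ \cite{grpo} therefore minimize
the loss of the worst group. Their main theoretical result says that, for
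bounded, convex, Lipschitz losses, the average iterate of their GRPO algorithm
has expected error $\mathcal{O}(T^{-1/2})$ after $T$ rounds.

Their proof treats a round of GRPO as a step of mirror descent in which the
group weights and the model move simultaneously. In the algorithm, however, the
weights move first, and the model then uses the new weights on the same sample.
This order biases the model's gradient, so the general theory does not apply as
it stands. We show that the same order makes a short direct proof possible.

\textbf{Related work.} The update goes back to the group distributionally
robust optimization method of Sagawa et al.\ \cite{sagawa}, which draws groups
uniformly. The convergence proofs we know for such methods follow two routes.
The first, taken in \cite{grpo,sagawa,zhang}, applies the saddle-point theorem
of Nemirovski et al.\ \cite{njls}. That theorem rests on a prox inequality in a
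product geometry, a duality gap, and an auxiliary ``ghost'' sequence of
iterates that handles the maximum inside the expectation. The second route
\cite{soma,haghtalab,panaganti} adds a regret bound for the model to a regret
bound for the weights. It is shorter, but it needs a second-order estimate for
the weight update, and a further argument to pass from a fixed group to the
worst one (see \cite{zhang}). Both routes start from unbiased gradients and
would need an additional bias estimate to cover GRPO. In our proof, one
application of Jensen's inequality replaces the regret analysis of the weights,
and a second moment replaces the ghost sequence.

Our ingredients are classical. Tracking the logarithm of the normalizer comes
from the analysis of Hedge \cite{fs}, and the distance inequality from that of
online gradient descent \cite{zinkevich}; see \cite{bg} for such potential
arguments. Our use of Jensen's inequality is a case of the ``be the leader''
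principle \cite{kv}. The closest earlier use we know is by Wang et al.\
\cite{wal}, who analyze optimization methods as games in which one player sees
the current loss before moving. Wibisono et al.\ \cite{wtp} exploit alternation
in deterministic bilinear games. Comparing sampled and true cumulative losses
through a martingale is also standard; see, e.g., \cite{chw}. What we add is
the combination of these tools for a stochastic method whose two updates share
one sample.

\textbf{Main Contributions.} (i) We prove the convergence result of \cite{grpo}
in three short steps, without duality, Bregman divergences, auxiliary iterates
or concentration inequalities. (ii) The proof accounts for the bias caused by
the order of the updates. (iii) It gives an explicit bound that implies the one
in \cite{grpo} and removes its logarithmic factor.

\section{Background}\label{sec:background}

There are $K$ groups. Group $g$ has a dataset $\D_g$ of $N_g\ge1$ comparisons
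$z=(x_g,y_w,y_l)$, each consisting of a prompt, a preferred response and a
rejected response. Put
\[
N=\sum_g N_g,\qquad p_g=\frac{N_g}{N},\qquad \rho=\frac{1}{\min_g p_g}\ge K .
\]

\textbf{Group robust objective.} A policy with parameter
$\theta\in\Theta\subset\R^d$ has loss $l(\theta;z)$ on a comparison $z$. The
group losses and the objective are
\[
L_g(\theta)=\E_{z\sim\D_g}[l(\theta;z)],\qquad
\LGR(\theta)=\max_g L_g(\theta).
\]

\textbf{Assumptions.} We use the assumptions of \cite{grpo}. The set $\Theta$
is convex, and $\|\theta\|\le B_\Theta$ on $\Theta$; all norms are Euclidean.
Each $l(\cdot;z)$ is convex and $B_\nabla$-Lipschitz, with values in $[0,B_l]$.
As is implicit there, $\Theta$ is closed, so that the projection
$\mathrm{P}_\Theta$ exists, and $\nabla l$ denotes a subgradient of norm at most
$B_\nabla$. We fix a minimizer $\theta^*$ of $\LGR$ over $\Theta$ and write
$L^*=\LGR(\theta^*)$.

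\textbf{Log-linear policies.} For a log-linear policy with features $\phi$ and
a uniform reference policy, the DPO loss is
$l(\theta;z)=\ln(1+e^{-\beta\langle\delta_z,\theta\rangle})$, where
$\delta_z=\phi(x_g,y_w)-\phi(x_g,y_l)$. If $\|\delta_z\|\le B_\phi$, the
assumptions hold with $B_\nabla=\beta B_\phi$ and
$B_l=\ln2+\beta B_\phi B_\Theta$.

\section{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:grpo} is Algorithm~1 of \cite{grpo}, with names given to its
intermediate quantities. Here $\mathbf{e}_g$ is the $g$-th unit vector of
$\R^K$. As in \cite{grpo}, the guarantee concerns the average iterate
$\avg=\frac1T\sum_{t=1}^T\theta^{(t)}$ and its error
$\epsilon_T=\LGR(\avg)-L^*$.

\begin{algorithm}[h]
\caption{GRPO \cite{grpo}}\label{alg:grpo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step sizes $\eta_\alpha,\eta_\theta>0$, a point
$\theta^{(0)}\in\Theta$, a probability vector $\alpha^{(0)}$ with positive
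entries
\FOR{$t=1,\dots,T$}
\STATE Draw $g_t\sim(p_1,\dots,p_K)$ and $z_t\sim\D_{g_t}$
\STATE $l_t\leftarrow l(\theta^{(t-1)};z_t)$ \ and \
$v^{(t)}\leftarrow (l_t/p_{g_t})\,\mathbf{e}_{g_t}$
\STATE $\alpha^{(t)}_g\leftarrow\alpha^{(t-1)}_g e^{\eta_\alpha v^{(t)}_g}/Z_t$
for all $g$, \ where
$Z_t=\sum_g\alpha^{(t-1)}_g e^{\eta_\alpha v^{(t)}_g}$\label{line:weights}
\STATE $\theta^{(t)}\leftarrow\mathrm{P}_\Theta\big(\theta^{(t-1)}
-\eta_\theta w_t\nabla l(\theta^{(t-1)};z_t)\big)$, \ where
$w_t=\alpha^{(t)}_{g_t}/p_{g_t}$\label{line:model}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Why does the order of the updates help?} The weight update has
$\ln Z_t/\eta_\alpha\le w_tl_t$. The model update lowers
$\|\theta-\theta^*\|^2/(2\eta_\theta)$ by at least
$w_t(l_t-l(\theta^*;z_t))$, up to a small error. The coefficient $w_t$ is the
same in both, so $l_t$ cancels in the sum and only the loss of the fixed point
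$\theta^*$ is left. This leads to the following bound.

\begin{proposition}\label{prop:main}
Under the assumptions of Section~\ref{sec:background}, let
$u=\eta_\alpha\rho B_l$ and $\Lambda=\max_g\ln(1/\alpha^{(0)}_g)$. For all
$T\ge1$ and all step sizes, Algorithm~\ref{alg:grpo} satisfies
\begin{equation}\label{eq:main}
\E[\LGR(\avg)]\le e^{u}\Big(L^*+\frac{\eta_\theta\rho B_\nabla^2}{2}\Big)
+\frac1T\Big(\frac{\Lambda}{\eta_\alpha}+\frac{2B_\Theta^2}{\eta_\theta}+B_l\Big)
+B_l\sqrt{\frac{K\rho}{T}} .
\end{equation}
In particular, step sizes proportional to $T^{-1/2}$ give
$\E[\epsilon_T]=\mathcal{O}(T^{-1/2})$.
\end{proposition}

The last sentence is the convergence proposition of \cite[Section~4]{grpo},
whose statement leaves the step sizes implicit. The complete proof is in
Appendix~\ref{app:main}. The proof in \cite{grpo} also arrives at the explicit
bound
\begin{equation}\label{eq:old}
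2\sqrt{10\rho\,\frac{B_\Theta^2B_\nabla^2+KB_l^2\ln K}{T}} .
\end{equation}
We recover this bound by substituting step sizes into \eqref{eq:main}
(Appendix~\ref{app:constants}).

\begin{corollary}\label{cor:constants}
With uniform $\alpha^{(0)}$,
$\eta_\theta=B_\Theta/(B_\nabla\sqrt{\rho T})$ and
$\eta_\alpha=\sqrt{K/(\rho T)}/B_l$,
\begin{equation}\label{eq:new}
\E[\epsilon_T]\le4\big(B_\Theta B_\nabla+B_l\sqrt K\big)\sqrt{\rho/T}.
\end{equation}
Moreover, $\E[\epsilon_T]$ is at most \eqref{eq:old}.
\end{corollary}

\subsection{Further Discussion and Insights}

The next two observations explain the approach. The proof does not rely on
them.

\textbf{The gradient is biased.} Take two groups of equal size and equal
current weight, and let all comparisons have the same loss function, with
$l_t>0$ and $\nabla l\ne0$. Whichever group is drawn,
$w_t=2/(1+e^{-2\eta_\alpha l_t})>1$. The direction $w_t\nabla l$ is then not an
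unbiased estimate of $\nabla\sum_g\alpha_gL_g=\nabla l$ for any probability
vector $\alpha$. Our proof never takes the expectation of this direction.

\textbf{A single minimization.} With $a=\alpha^{(t-1)}_{g_t}$, consider the
convex function
\[
f_t(\theta)=\frac1{\eta_\alpha}
\ln\Big(1-a+a\,e^{\eta_\alpha l(\theta;z_t)/p_{g_t}}\Big).
\]
At $\theta^{(t-1)}$ its value is $\ln Z_t/\eta_\alpha$, and its gradient is
$w_t\nabla l(\theta^{(t-1)};z_t)$. So GRPO is exactly online gradient descent
on the logarithm of its own normalizer, which is why no two-player argument is
needed.

\section{Conclusions}

The convergence of GRPO follows from adding one inequality for the weights to
one inequality for the model, and then bounding the sampling noise by its
variance. The argument applies to the algorithm with its stated order of
updates and recovers the explicit bound of \cite{grpo}.

\textbf{Limitations.} Like the original result, ours concerns convex losses,
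the average iterate, and step sizes chosen for a known horizon. We have not
optimized the dependence on $K$. Better dependence is known for related
algorithms that clip their estimates or sample groups adaptively
\cite{ch,soma,zhang}.

\appendix
\section*{Appendix}

Appendix~\ref{app:main} proves the main result. Appendix~\ref{app:constants}
evaluates its constants, and Appendix~\ref{app:variants} treats two variants of
the algorithm.

\section{Convergence Proofs}

\subsection{Convergence Proof for Algorithm~\ref{alg:grpo}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\E_{t-1}$ denote expectation given the first $t-1$ rounds, and put
\[
d_t=\frac{\|\theta^{(t)}-\theta^*\|^2}{2\eta_\theta},\qquad
c=\frac{\eta_\theta\rho B_\nabla^2}{2},\qquad
S=\sum_{t=1}^Tv^{(t)} .
\]

\textbf{Adding the two updates.} Line~\ref{line:weights} can be written as
$\alpha^{(t-1)}_g/Z_t=\alpha^{(t)}_ge^{-\eta_\alpha v^{(t)}_g}$. Summing over
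$g$ and applying Jensen's inequality gives
\begin{equation}\label{eq:weights}
\frac1{Z_t}=\sum_g\alpha^{(t)}_ge^{-\eta_\alpha v^{(t)}_g}
\ge e^{-\eta_\alpha w_tl_t},
\qquad\text{that is,}\qquad \frac{\ln Z_t}{\eta_\alpha}\le w_tl_t .
\end{equation}
In line~\ref{line:model}, the projection does not increase the distance to
$\theta^*$. Expanding the square, and then using convexity and
$0\le w_t\le\rho$, we get
\begin{equation}\label{eq:model}
d_t-d_{t-1}
\le w_t\big\langle\nabla l(\theta^{(t-1)};z_t),\theta^*-\theta^{(t-1)}\big\rangle
+\frac{\eta_\theta w_t^2B_\nabla^2}{2}
\le w_t\big(l(\theta^*;z_t)-l_t+c\big).
\end{equation}
The current loss $l_t$ cancels in the sum of \eqref{eq:weights} and
\eqref{eq:model}:
\begin{equation}\label{eq:round}
\frac{\ln Z_t}{\eta_\alpha}+d_t-d_{t-1}\le w_t\big(l(\theta^*;z_t)+c\big).
\end{equation}

\textbf{Bounding the sampled losses.} Since $0\le v^{(t)}_g\le\rho B_l$, we have
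$Z_t\ge1$, and hence $\alpha^{(t)}_g\le e^u\alpha^{(t-1)}_g$ for all $g$. The
old weights are fixed before the sample is drawn, and
$l(\theta^*;z_t)+c\ge0$. Therefore
\begin{equation}\label{eq:mean}
\E_{t-1}\big[w_t\big(l(\theta^*;z_t)+c\big)\big]
\le e^u\sum_g\alpha^{(t-1)}_g\big(L_g(\theta^*)+c\big)\le e^u(L^*+c).
\end{equation}
Iterating line~\ref{line:weights} gives
$1\ge\alpha^{(T)}_g=\alpha^{(0)}_ge^{\eta_\alpha S_g}/\prod_tZ_t$, so
$\eta_\alpha\max_gS_g\le\Lambda+\sum_t\ln Z_t$. Now sum \eqref{eq:round} over
$t$, take expectations, and use \eqref{eq:mean} and
$d_0-d_T\le2B_\Theta^2/\eta_\theta$:
\begin{equation}\label{eq:sampled}
\E\big[\max_gS_g\big]
\le\frac{\Lambda}{\eta_\alpha}+\frac{2B_\Theta^2}{\eta_\theta}+Te^u(L^*+c).
\end{equation}

\textbf{Passing to the true losses.} We have
$\E_{t-1}[v^{(t)}_g]=L_g(\theta^{(t-1)})$. The vector
$M=\sum_{t=1}^T(\E_{t-1}[v^{(t)}]-v^{(t)})$ is a sum of martingale differences,
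which are orthogonal, so
\begin{equation}\label{eq:variance}
(\E\|M\|)^2\le\E\|M\|^2\le\sum_{t=1}^T\E\|v^{(t)}\|^2
\le T\sum_gp_g\frac{B_l^2}{p_g^2}\le TK\rho B_l^2 .
\end{equation}
For every $g$, convexity and $0\le L_g\le B_l$ give
\[
T\,L_g(\avg)\le\sum_{t=1}^TL_g(\theta^{(t)})
\le B_l+\sum_{t=1}^TL_g(\theta^{(t-1)})=B_l+S_g+M_g\le B_l+S_g+\|M\| .
\]
Take the maximum over $g$ and then the expectation. By \eqref{eq:sampled} and
\eqref{eq:variance}, dividing by $T$ yields \eqref{eq:main}. If both step sizes
are proportional to $T^{-1/2}$, then $e^u=1+\mathcal{O}(T^{-1/2})$, and the
right-hand side of \eqref{eq:main} is $L^*+\mathcal{O}(T^{-1/2})$.
\end{proof}

\subsection{Explicit Constants}\label{app:constants}

\begin{proof}[Proof of Corollary~\ref{cor:constants}]
Here $\Lambda=\ln K$ and $u=\sqrt{K\rho/T}$. If $u>1$, then \eqref{eq:new}
follows from $\epsilon_T\le B_l$. Otherwise $e^u\le1+2u\le3$. Also
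$1/T\le u/K$, because $\rho\ge K$. With $L^*\le B_l$, inequality
\eqref{eq:main} becomes
\[
\E[\epsilon_T]\le\Big(\frac32+2\Big)B_\Theta B_\nabla\sqrt{\frac{\rho}{T}}
+\Big(2+\frac{\ln K+1}{K}+1\Big)uB_l .
\]
Since $\ln K+1\le K$, this proves \eqref{eq:new}.

For $K\ge2$, the Cauchy--Schwarz inequality gives
\[
16\big(B_\Theta B_\nabla+B_l\sqrt K\big)^2
\le16\Big(1+\frac1{\ln K}\Big)\big(B_\Theta^2B_\nabla^2+KB_l^2\ln K\big).
\]
As $16(1+1/\ln2)<40$, the bound \eqref{eq:new} is at most \eqref{eq:old}.

For $K=1$ we have $w_t=\rho=1$. Summing \eqref{eq:model} and taking
expectations gives
$\sum_t\E[L_1(\theta^{(t-1)})-L^*]\le\frac52B_\Theta B_\nabla\sqrt T$. Together
with $L_1(\theta^{(T)})-L_1(\theta^{(0)})\le2B_\Theta B_\nabla$ and convexity,
this yields $\E[\epsilon_T]\le\frac92B_\Theta B_\nabla/\sqrt T$, which is again
at most \eqref{eq:old}.
\end{proof}

\subsection{Alternate Sampling and Update Order}\label{app:variants}

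\textbf{Uniform sampling.} The proofs never use $p_g=N_g/N$, so they hold for
any positive sampling probabilities. Taking $p_g=1/K$ and absorbing the factor
$K$ into the step sizes gives the uniform-sampling algorithm of
\cite[Appendix~E.2]{grpo}. Corollary~\ref{cor:constants} with $\rho=K$ then
gives the bound that their proof obtains for it.\footnote{Their statement for
this variant omits a factor $\sqrt K$ that appears in the last line of their
proof. We compare with the proof.}

\textbf{Simultaneous updates.} Suppose that line~\ref{line:model} uses
$\tilde w_t=\alpha^{(t-1)}_{g_t}/p_{g_t}$ in place of $w_t$, as in the analysis
of \cite{grpo}. Then \eqref{eq:model} holds with $\tilde w_t$, and
\eqref{eq:weights} gives $\ln Z_t/\eta_\alpha\le e^u\tilde w_tl_t$. Multiplying
\eqref{eq:model} by $e^u$ before adding cancels $l_t$ again, and the right-hand
side has conditional mean at most $e^u(L^*+c)$. The rest of the proof gives
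\eqref{eq:main} with $2B_\Theta^2/\eta_\theta$ multiplied by $e^u$, so the rate
is still $\mathcal{O}(T^{-1/2})$.

\end{document}
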